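# Pure Crop Maps from Cross-Entropy Estimates: Rounding with an Optimal Order of Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy downscaling converts national production totals into shares of $n$ crops in $m$ pixels, and these shares can be read as probabilities. A map drawn from them independently, pixel by pixel, reproduces the totals only on average. We ask how much dependence between pixels is needed if every drawn map is to reproduce them.

For arbitrary nonnegative yields we construct a random map which has exactly the prescribed probabilities and misses each total by less than the largest harvest of that crop on one pixel. Its Kullback-Leibler distance from independent sampling is at most $\frac n2\ln(1+m/n)+n\ln 22$. Examples attain this bound up to its last term. The result follows from a general theorem on polytopes cut out of a product of simplices by $n$ real linear equations. The method also determines, up to an exponential factor, how the constant in Beck's theorem on random signed sums depends on the dimension.

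**Keywords:** Cross-entropy, downscaling, dependent rounding, van der Waerden inequality, linear programs with random costs.

## 1 Introduction

Spatial estimates of land use are usually fractional, whereas a simulation of pest spread or of local losses may require one crop in each location. Such a simulation needs an ensemble of maps. The ensemble should agree with the estimate, each of its members should agree with the national statistics, and it should add as little dependence between locations as possible.

Fischer, Ermolieva, Ermoliev and Van Velthuizen [11] compute crop shares by sequential rebalancing under yield-weighted production constraints. They interpret the shares as probabilities, and they observe that the estimation of doubly stochastic matrices is a special case of their problem. In that case a consistent map is a permutation, and the van der Waerden inequality [8], [10] guarantees that consistent maps are plentiful. This suggests a question which we have not found in the literature: does the guarantee survive when the yields are arbitrary real numbers? The aim of this article is to show that it does, with a tolerance of one pixel.

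Section 2 states the problem and its classical special cases. The existence of one consistent map follows from the rounding theorems for scheduling [14], [21]. Their randomized versions preserve marginals [6] and, with a larger tolerance, concentration [2], but they do not estimate entropy. Lower bounds in terms of entropy or capacity are known for integral structures, most recently for totally unimodular systems [13] and perfect matchings [16]. The Gaussian approximation of [4] requires integer data and nondegeneracy conditions. For real vectors, Theorems 1.1 of [1] and [9] give balanced signings with an entropy loss proportional to the sum of squared lengths. This loss is free of the dimension, but it is linear in $m$ for vectors of unit size. The loss obtained here is logarithmic in $m$.

Section 3 proves the general theorem by solving a linear program with random costs. Conditioning on the optimal basis of such a program is an idea of Dyer, Frieze and McDiarmid [7]. Random objectives were used for counting vertices in [3] and for sampling in [17]. The product of the volumes of a zonotope and its polar, which appears in our estimate, also governs the vertex number of Poisson zero cells [20]. We combine these ideas with a cost distribution for which the density of the dual variables has an explicit bound.

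Section 4 answers the question about crop maps and shows that the answer has the right order. Section 5 gives numerical values of the bound and the application to signed sums. Section 6 lists open problems.

## 2 Pure Allocations: Motivating Examples

### 2.1 Crop Maps

Let $a_{ij}\ge0$ be the harvest obtained when all of pixel $i$ is given to crop $j$, and assume that $A_j=\max_i a_{ij}>0$. A downscaling estimate is a matrix $y\ge0$ such that

$$\sum_{j=1}^n y_{ij}=1,\quad i=\overline{1,m},\qquad \sum_{i=1}^m a_{ij}y_{ij}=b_j,\quad j=\overline{1,n}. \tag{1}$$

A *map* $\xi=(\xi_1,\dots,\xi_m)$ selects one crop in each pixel. It produces $S_j(\xi)=\sum_{i:\,\xi_i=j}a_{ij}$, and we call it *consistent* if

$$|S_j(\xi)-b_j|<A_j,\qquad j=\overline{1,n}. \tag{2}$$

The set of consistent maps is denoted by $\mathcal C$.

A distribution $\nu$ on maps *realizes* $y$ if $\nu(\xi_i=j)=y_{ij}$ for all $i,j$. Independent sampling gives the realization $\mu_y(\xi)=\prod_i y_{i\xi_i}$, whose entropy is $H(y)=-\sum_{i,j} y_{ij}\ln y_{ij}$. For every realization,

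$$D(\nu\|\mu_y)=\sum_\xi\nu(\xi)\ln\frac{\nu(\xi)}{\mu_y(\xi)}=H(y)-H(\nu).$$

Thus one number measures both the dependence between pixels and the loss of entropy. We want to make it small for a realization concentrated on $\mathcal C$. By Jensen's inequality, every distribution $\nu$ on $\mathcal C$ satisfies

$$D(\nu\|\mu_y)\ge-\ln\mu_y(\mathcal C). \tag{3}$$

### 2.2 Transportation Constraints and Permanents

Suppose that $a_{ij}=1$ and that the $b_j$ are positive integers. Then (2) means $S_j=b_j$. Replacing column $j$ of $y$ by $b_j$ copies of $y_{\cdot j}/b_j$ produces a doubly stochastic matrix. Its permanent is at least $m!/m^m$ by [8], [10], that is,

$$\mu_y(\mathcal C)\ge\frac{m!}{m^m}\prod_{j=1}^n\frac{b_j^{b_j}}{b_j!}, \tag{4}$$

with equality for $y_{ij}=b_j/m$. This argument has no direct counterpart for general yields, because $\mu_y(\mathcal C)$ is then no longer a permanent.

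### 2.3 Signed Sums

Let $z_1,\dots,z_m\in\mathbb R^n$ have Euclidean norm at most 1, and let $\xi_i$ be independent fair signs. Beck [5] proved that

$$\Pr\Big[\big\|\textstyle\sum_i\xi_iz_i\big\|_2\le\sqrt n\Big]\ge C_n\,m^{-n/2} \tag{5}$$

for some $C_n>0$. The best constant is discussed in [12]. We have not found its order of growth in the literature. Here again, independent choices have to reproduce their mean with the accuracy of a deterministic rounding.

## 3 Random Cost Rounding Method

Both problems fit the following setting. Each $i=\overline{1,m}$ has a finite set of options $j$, with probabilities $y_{ij}>0$, $\sum_jy_{ij}=1$, and with arbitrary vectors $u_{ij}\in\mathbb R^n$. A pair $\ell=(i,j)$ is called a *cell*. Put $b=\sum_{i,j}y_{ij}u_{ij}$, $S(\xi)=\sum_iu_{i\xi_i}$, and

$$\mathcal P=\Big\{v\ge0:\ \sum_jv_{ij}=1,\ i=\overline{1,m},\quad \sum_{i,j}v_{ij}u_{ij}=b\Big\}.$$

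A *rounding rule* assigns to every vertex $v$ of $\mathcal P$ a distribution $r_v$ on maps which realizes $v$.

Let $X_i,X_i'$ be independent, each equal to $u_{ij}$ with probability $y_{ij}$, and let $k$ index their coordinates. Define

$$\gamma=\sum_i\Pr[X_i\ne X_i']\le m,\qquad \gamma_k=\sum_i\Pr[X_{ik}\ne X'_{ik}],$$

$$R=n\ln22+\frac12\min\Big\{n\ln\Big(1+\frac\gamma n\Big),\ \sum_{k=1}^n\ln(1+\gamma_k)\Big\}. \tag{6}$$

For given numbers $\theta_{ij}$, consider the following procedure.

**Step 1:** Draw independent costs $c_{ij}$ with $\Pr[c_{ij}>s]=(1+e^s)^{-y_{ij}}$, $s\in\mathbb R$.

**Step 2:** Find the vertex $v$ of $\mathcal P$ which minimizes $\sum_{i,j}(c_{ij}-\theta_{ij})v_{ij}$.

**Step 3:** Draw a map $\xi$ from $r_v$.

The costs have densities and finite means. In particular, the vertex in Step 2 is almost surely unique.

**Proposition 1.** *There is a random vertex $v$ of $\mathcal P$ with $Ev=y$ such that, for every rounding rule, the mutual information between $v$ and the rounded map $\xi$ satisfies*

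$$I(v;\xi)\ge H(y)-R. \tag{7}$$

*Consequently the distribution $\nu$ of $\xi$ realizes $y$, $D(\nu\|\mu_y)\le R$, and $\mathcal P$ has at least $e^{H(y)-R}$ vertices.*

We may assume that the differences $u_{ij}-u_{ij'}$ span $\mathbb R^n$. Indeed, suppose their span has dimension $n'<n$. Retain $n'$ coordinates whose projection is injective on this span. This leaves $\mathcal P$ and $\gamma$ unchanged and does not increase $R$. If $n'=0$, the vertices are the maps themselves, and we take $v$ with distribution $\mu_y$. Otherwise $v$ will be given by Steps 1 and 2, with $\theta$ chosen as follows.

**Lemma 1.** *There is $\theta$ such that the vertex of Step 2 has mean $y$.*

**Proof.** Let $N$ be the linear span of $\mathcal P-y$, and let

$$\Phi(\theta)=E\max_{v\in\mathcal P}\langle\theta-c,\,v-y\rangle .$$

The maximizer is almost surely unique, so by dominated convergence $\Phi$ is differentiable and $\nabla\Phi(\theta)=Ev-y\in N$. Since all $y_{ij}>0$, the point $y$ lies in the relative interior of $\mathcal P$. Hence, for $\theta\in N$,

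$$\Phi(\theta)\ge\max_{v\in\mathcal P}\langle\theta-Ec,\,v-y\rangle\ge\varepsilon\|\theta\|_2-\text{const}$$

with some $\varepsilon>0$. Thus $\Phi$ attains its minimum on $N$. At that point the gradient belongs to $N$ and is orthogonal to $N$, so it vanishes. ∎

A *basis* is a set $F$ of $m+n$ cells whose columns $(\mathbf e_i,u_{ij})\in\mathbb R^{m+n}$ are linearly independent, where $\mathbf e_i$ is a unit vector. By linear programming duality, for every $c$ there is a basis whose basic solution $v(F)$ is an optimal vertex and whose multipliers $\alpha\in\mathbb R^m$, $\beta\in\mathbb R^n$ satisfy

$$c_{ij}\ge s_{ij}:=\alpha_i+\beta\cdot u_{ij}+\theta_{ij},\quad\text{with equality for }(i,j)\in F. \tag{8}$$

If there are several such bases, we take the first in a fixed order. Degenerate vertices therefore need no separate treatment. Let $p(F,\beta)$ be the joint density of the selected basis and its multiplier $\beta$.

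We identify a map $\xi$ with its set of cells $(i,\xi_i)$. For each map, put

$$z_{ij}=u_{ij}-u_{i\xi_i},\qquad \eta_{ij}=\theta_{ij}-\theta_{i\xi_i},\qquad t_{ij}=\beta\cdot z_{ij}+\eta_{ij}.$$

For every $\xi$ the vectors $z_\ell$ span $\mathbb R^n$. Let $h(t)=(t/2)/\sinh(t/2)$, $h(0)=1$. For sets $B$ of $n$ cells and for $\beta\in\mathbb R^n$, define

$$w_\xi(B)=\big|\det(z_\ell)_{\ell\in B}\big|\prod_{\ell\in B}y_\ell,\qquad g_\xi(\beta)=\prod_\ell h(t_\ell)^{y_\ell},\qquad T_\xi(\beta)=\sum_\ell y_\ell t_\ell ,$$

$$V_\xi=\sum_Bw_\xi(B),\qquad G_\xi=\int_{\mathbb R^n}g_\xi(\beta)\,d\beta .$$

**Lemma 2.** *For every $\theta$, every basis $F$ and every map $\xi\subset F$,*

$$p(F,\beta)\le\mu_y(\xi)\,w_\xi(F\setminus\xi)\,e^{-T_\xi(\beta)/2}\,g_\xi(\beta)\quad\text{for almost all }\beta. \tag{9}$$

**Proof.** Put $B=F\setminus\xi$. The equalities in (8) define an affine bijection from $(\alpha,\beta)$ to $(c_\ell)_{\ell\in F}$. Subtracting the column of $(i,\xi_i)$ from the other columns with the same $i$ shows that the Jacobian is $|\det(z_\ell)_{\ell\in B}|$.

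The density of $c_\ell$ at $s$ is $y_\ell\frac{e^s}{1+e^s}(1+e^s)^{-y_\ell}$. The basis $F$ can be selected only if the remaining costs satisfy (8). Hence the joint density of $(F,\alpha,\beta)$ is at most

$$\big|\det(z_\ell)_{\ell\in B}\big|\ \prod_{\ell\in F}\frac{y_\ell\, e^{s_\ell}}{1+e^{s_\ell}}\ \prod_{\text{all }\ell}(1+e^{s_\ell})^{-y_\ell}.$$

For $\ell\in B$ we bound $e^{s_\ell}/(1+e^{s_\ell})$ by 1. The Jacobian and the factors $y_\ell$, $\ell\in F$, together give $\mu_y(\xi)w_\xi(B)$.

What remains is a product over $i$. We integrate its $i$-th factor over $\alpha_i$, using the variable $x=\exp(s_{i\xi_i})$ and the identity $s_{ij}=s_{i\xi_i}+t_{ij}$. Since $\sum_jy_{ij}=1$, Hölder's inequality gives

$$\int_0^\infty\prod_j\Big[\frac1{(1+x)(1+xe^{t_{ij}})}\Big]^{y_{ij}}dx\ \le\ \prod_j\Big[\int_0^\infty\frac{dx}{(1+x)(1+xe^{t_{ij}})}\Big]^{y_{ij}}.$$

The last integral equals $t_{ij}/(e^{t_{ij}}-1)=e^{-t_{ij}/2}h(t_{ij})$. Multiplying over $i$ proves (9). ∎

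The next lemma removes all dependence on the sizes and directions of the vectors. It uses three classical results.

- If $f(\beta,\eta)$ is log-concave, then $\int f(\beta,\eta)\,d\beta$ is log-concave in $\eta$ (Prékopa [18]).
- The zonotope $\sum_\ell[-x_\ell,x_\ell]\subset\mathbb R^n$ has volume $2^n\sum_{|B|=n}|\det(x_\ell)_{\ell\in B}|$ (see [19]).
- An origin-symmetric convex body $Z$ and its polar satisfy $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le\omega_n^2$, where $\omega_n$ is the volume of the Euclidean unit ball (Blaschke-Santaló, see [19]).

**Lemma 3.** *Fix $\theta$ and $\xi$. Let $\rho_\ell\in[0,1]$ and $\rho_*>0$ be such that $\prod_{\ell\in B}\rho_\ell\ge\rho_*$ whenever $w_\xi(B)\ne0$. Then*

$$V_\xi G_\xi\le(2\pi\sqrt3)^n\,\rho_*^{-1}\,2^{\sum_\ell y_\ell\rho_\ell^2}. \tag{10}$$

**Proof.** Comparison of power series gives $\sinh x/x\ge\cosh(x/\sqrt3)$, because $3^k\ge2k+1$. For $\rho\in[0,1]$, Jensen's inequality with weights $(1\pm\rho)/2$ gives

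$$\ln\cosh x\ge\rho|x|-\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)}\ge\rho|x|-\rho^2\ln2 .$$

Therefore $h(t)\le2^{\rho^2}\exp(-\rho|t|/\sqrt{12})$, and

$$G_\xi\le2^{\sum_\ell y_\ell\rho_\ell^2}\,\Psi(\eta),\qquad \Psi(\eta)=\int_{\mathbb R^n}\exp\Big(-\frac1{\sqrt{12}}\sum_\ell y_\ell\rho_\ell\,|\beta\cdot z_\ell+\eta_\ell|\Big)d\beta .$$

The function $\Psi$ is even and log-concave, so $\Psi(\eta)\le\Psi(0)$.

Let $Z=\sum_\ell y_\ell\rho_\ell[-z_\ell,z_\ell]$. The volume formula gives $\operatorname{vol}Z\ge2^n\rho_*V_\xi>0$. The sum $\sum_\ell y_\ell\rho_\ell|\beta\cdot z_\ell|$ is the norm with unit ball $Z^\circ$, so $\Psi(0)=12^{n/2}\,n!\operatorname{vol}Z^\circ$. By the Blaschke-Santaló inequality,

$$V_\xi\,\Psi(0)\le3^{n/2}\rho_*^{-1}\,n!\,\omega_n^2 .$$

Finally, $n!\,\omega_n^2\le(2\pi)^n$. This holds for $n=0,1$, and follows for all $n$ from $\omega_n=2\pi\omega_{n-2}/n$. ∎

**Proof of Proposition 1.** Take $\theta$ from Lemma 1 and carry out Steps 1 - 3. Then $\Pr[\xi_i=j]=Ev_{ij}=y_{ij}$. By definition,

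$$T_\xi(\beta)=\beta\cdot(b-S(\xi))+\sum_{i,j}y_{ij}\theta_{ij}-\sum_i\theta_{i\xi_i}.$$

The multiplier $\beta$ is integrable, since it equals one of finitely many affine functions of $c$. Also $E[S(\xi)\mid c]=b$. It follows that $ET_\xi(\beta)=0$.

Consider the random variable

$$Q=\frac{\nu(\xi)\,e^{T_\xi(\beta)/2}}{\mu_y(\xi)\,r_v(\xi)\,V_\xi G_\xi}.$$

The triple $(F,\beta,\xi)$ has density $p(F,\beta)\,r_{v(F)}(\xi)$, which vanishes unless $\xi\subset F$. Different bases containing $\xi$ give different sets $F\setminus\xi$. Hence, by (9),

$$EQ\le\sum_\xi\frac{\nu(\xi)}{V_\xi G_\xi}\sum_{F\supset\xi}w_\xi(F\setminus\xi)\int g_\xi(\beta)\,d\beta\le1 .$$

By Jensen's inequality, $E\ln Q\le0$. We have $E\ln\nu(\xi)=-H(\xi)$, $E\ln\mu_y(\xi)=-H(y)$ and $E\ln r_v(\xi)=-H(\xi\mid v)$. Thus

$$H(y)-I(v;\xi)\le E\ln(V_\xi G_\xi). \tag{11}$$

We now apply Lemma 3 in two ways, always taking $\rho_\ell=0$ when $z_\ell=0$.

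(i) For $z_\ell\ne0$ let $\rho_\ell^2=n/(n+\gamma)$. Then we can take $\rho_*=(1+\gamma/n)^{-n/2}$. Since $\xi_i$ has distribution $y_{i\cdot}$,

$$E\sum_\ell y_\ell\rho_\ell^2=\frac{n\gamma}{n+\gamma}\le n.$$

(ii) For $z_\ell\ne0$ let $\rho_\ell^2$ be the maximum of $1/(1+\gamma_k)$ over the coordinates $k$ in which $z_\ell$ is nonzero. A nonzero determinant has a nonzero term in its expansion. This term matches the cells of $B$ with distinct coordinates in which their vectors are nonzero. We can therefore take $\rho_*=\prod_k(1+\gamma_k)^{-1/2}$. Bounding the maximum by the sum, we get

$$E\sum_\ell y_\ell\rho_\ell^2\le\sum_k\frac{\gamma_k}{1+\gamma_k}\le n.$$

In both cases the right-hand side of (11) is at most $n\ln(4\pi\sqrt3)-\ln\rho_*$. Since $4\pi\sqrt3<22$, this proves (7). The remaining assertions follow from $H(\xi)\ge I(v;\xi)$ and $H(v)\ge I(v;\xi)$. ∎

**Remark 1.** A vertex of $\mathcal P$ has at most $m+n$ positive entries, so it is fractional for at most $n$ indices $i$. This is the Shapley-Folkman lemma. Proposition 1 adds that such vertices can be mixed so as to recover $y$ while retaining all but $R$ of its entropy. Any method for rounding the last $n$ indices without bias then inherits the entropy bound, with no increase in its error.

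## 4 Consistent Maps and Maximum Entropy

We return to constraints (1). Let $\sigma_j^2=\sum_iy_{ij}(1-y_{ij})$ be the variance, under $\mu_y$, of the number of pixels given to crop $j$. Put

$$R_y=n\ln22+\frac12\min\Big\{n\ln\Big(1+\frac mn\Big),\ \sum_{j=1}^n\ln(1+2\sigma_j^2)\Big\}. \tag{12}$$

The yields do not enter this expression.

**Proposition 2.** *Let $a_{ij}\ge0$ and $A_j>0$. Every nonnegative solution $y$ of (1) has a realization $\nu$, concentrated on consistent maps, with $D(\nu\|\mu_y)\le R_y$. In particular, there are at least $e^{H(y)-R_y}$ consistent maps, and*

$$\mu_y(\mathcal C)\ge22^{-n}\prod_{j=1}^n(1+2\sigma_j^2)^{-1/2}. \tag{13}$$

The rounding rule that we need is known. It is the two-sided form, given in [6], of the construction in [21]. We include the short proof.

**Lemma 4.** *Every nonnegative solution $v$ of (1) has a realization on consistent maps which also satisfy $|\#\{i:\xi_i=j\}-\sum_iv_{ij}|<1$, $j=\overline{1,n}$.*

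**Proof.** For each $j$, order the pixels as $i_1,\dots,i_m$ by decreasing $a_{ij}$. Consider the nonnegative matrices $x$ with unit row sums such that every partial sum $x_{i_1j}+\dots+x_{i_kj}$ lies between the floor and the ceiling of the same sum for $v$. The constraints are sums over two laminar families of cells, so their matrix is totally unimodular. Hence $v$ is a convex combination of integer solutions, which are maps.

For such a map, the differences $\Delta_k$ between its partial sums in column $j$ and those of $v$ satisfy $|\Delta_k|<1$. The case $k=m$ is the assertion about counts. With $a_{i_{m+1}j}=0$, summation by parts gives

$$S_j(\xi)-b_j=\sum_{k=1}^m(a_{i_kj}-a_{i_{k+1}j})\Delta_k .$$

The coefficients are nonnegative and add up to $A_j$, which proves (2). ∎

**Proof of Proposition 2.** Discard the cells with $y_{ij}=0$ and put $u_{ij}=a_{ij}\mathbf e_j$. Two independent draws in pixel $i$ can differ in coordinate $j$ only if exactly one of them selects crop $j$. Thus $\gamma_j\le2\sigma_j^2$ and $R\le R_y$. Apply Proposition 1 with the rounding rule of Lemma 4. The count follows from $H(\nu)\le\ln|\mathcal C|$, and (13) follows from (3). ∎

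**Remark 2.** The tolerance and the order of the bound cannot be improved in general.

(a) Let $m=1$, $a_{1j}=1$ and $y_{1j}=1/n$. Every map has the error $1-1/n$ in some crop. So no fixed fraction of $A_j$ can replace $A_j$ in (2).

(b) Let $n\ge2$ and $m=2kn$, and divide the pixels into $n$ groups of size $2k$. A pixel of group $j$ selects crop $j$ or crop $j+1$ (mod $n$), each with probability $1/2$. Its harvest is 1 for crop $j$ and 0 for all other crops. Then $b_j=\sigma_j^2=k$, and

$$\mu_y(\mathcal C)=\Big[\binom{2k}k4^{-k}\Big]^n\le(\pi k)^{-n/2}\le(1+2k)^{-n/2}.$$

By (3), every distribution on $\mathcal C$ has $D(\nu\|\mu_y)\ge R_y-n\ln22$.

(c) For unequal crop sizes, take the equality case of (4). Stirling's bounds give $\mu_y(\mathcal C)\le e\sqrt m\prod_j(2\pi b_j)^{-1/2}$, and $1+2\sigma_j^2\le2\pi b_j$. Hence every distribution on $\mathcal C$ has

$$D(\nu\|\mu_y)\ge\frac12\sum_j\ln(1+2\sigma_j^2)-\frac12\ln m-1.$$

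**Remark 3.** Proposition 2 gives a further justification of the cross-entropy estimate. Let $q>0$ be a prior with unit row sums, and let $y^*$ minimize $K(y)=\sum_{i,j}y_{ij}\ln(y_{ij}/q_{ij})$ subject to (1), as in [11]. A distribution $\nu$ with marginals $y$ satisfies $D(\nu\|\mu_q)=K(y)+D(\nu\|\mu_y)$. Therefore

$$K(y^*)\le\min\big\{D(\nu\|\mu_q):\ \nu(\mathcal C)=1,\ E_\nu S=b\big\}\le K(y^*)+R_{y^*}.$$

The minimum in the middle is an estimation problem over exponentially many maps. Its value is given by the ordinary downscaling problem with an error of at most $R_{y^*}$, whatever the prior and the yields.

## 5 Applications

### 5.1 National Grids

The calculations in [11] use $n=28$ crops. For the grid sizes reported there, the first expression in (12) gives the following bounds.

| Country | Pixels $m$ | Bound on $D(\nu\Vert\mu_y)$ | Per pixel, approximately |
|---|---|---|---|
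| Austria | 1,165 | 140 | 0.12 |
| France | 9,042 | 168 | 0.019 |
| United States | about 95,000 | 201 | 0.002 |

These values are evaluations of the theorem, and no simulation is involved.

**Remark 4.** If the pixels have equal areas, sown areas can be controlled together with production. Take $u_{ij}=(a_{ij}\mathbf e_j,\mathbf e_j)\in\mathbb R^{2n}$. Every vertex then has the same column sums as $y$. By Lemma 4, each sampled map is consistent and also misses each sown area by less than one pixel. Formula (6) gives $D(\nu\|\mu_y)\le2R_y$.

### 5.2 Signed Sums

For fair signs the rounding rule may even be biased.

**Proposition 3.** *Let $z_1,\dots,z_m\in\mathbb R^n$ and $\mathcal P_0=\{x\in[-1,1]^m:\sum_ix_iz_i=0\}$. Suppose that $\mathcal A\subset\{-1,1\}^m$ contains, for every vertex $x$ of $\mathcal P_0$, a vector $\xi$ with $\xi_i=x_i$ whenever $|x_i|=1$. Then*

$$2^{-m}|\mathcal A|\ge22^{-n}(1+m/n)^{-n/2}. \tag{14}$$

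**Proof.** As before, we may assume that the $z_i$ span $\mathbb R^n$. If they all vanish, then $\mathcal A$ is the whole cube. Use Section 3 with the options $\pm1$, probabilities $1/2$, vectors $\pm z_i$, and $\theta=0$. Then $\mathcal P$ is an affine copy of $\mathcal P_0$.

A basis $F$ contains both cells of $i$ for $i$ in a set $M(F)$ of size $n$, and one cell of every other $i$. For $\xi\subset F$ we have

$$w_\xi(F\setminus\xi)=\big|\det(z_i)_{i\in M(F)}\big|,\qquad g_\xi(\beta)=\prod_ih(2\beta\cdot z_i)^{1/2},\qquad T_\xi(\beta)=-\beta\cdot S(\xi).$$

The first two expressions do not depend on $\xi$. Neither do $V=V_\xi$ and $G=G_\xi$.

If $F$ is feasible, then 0 is a convex combination of the points $S(\xi)$, $\xi\subset F$. So for each $\beta$, one of these maps has $T_\xi(\beta)\ge0$. Applying (9) to that map and integrating over $\beta$, we obtain

$$\Pr[F\text{ is selected}]\le2^{-m}\big|\det(z_i)_{i\in M(F)}\big|\,G .$$

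By assumption, each feasible $F$ contains some $\xi\in\mathcal A$, and the pair $(\xi,M(F))$ determines $F$. Summation over $F$ gives $1\le2^{-m}|\mathcal A|\,VG$. Lemma 3 with all $\rho_\ell^2=n/(n+m)$ gives $VG\le22^n(1+m/n)^{n/2}$. ∎

A vertex $x$ of $\mathcal P_0$ has at most $n$ fractional coordinates. Suppose that $\|z_i\|_2\le1$, and round these coordinates independently and without bias. Then

$$E\Big\|\sum_i\xi_iz_i\Big\|_2^2=\sum_i(1-x_i^2)\|z_i\|_2^2\le n,$$

so at least one rounding has norm at most $\sqrt n$. Proposition 3 gives, for $m\ge n$,

$$\Pr\Big[\big\|\textstyle\sum_i\xi_iz_i\big\|_2\le\sqrt n\Big]\ge32^{-n}(n/m)^{n/2}. \tag{15}$$

Conversely, take $k$ copies of each unit coordinate vector, so that $m=kn$. The ball of radius $\sqrt n$ contains at most $e^n(\sum_{t\in\mathbb Z}e^{-t^2})^n<5^n$ integer points, and each has probability at most $k^{-n/2}$. Thus the best constant in (5), over all $m\ge n$, satisfies

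$$32^{-n}\,n^{n/2}\le C_n\le5^n\,n^{n/2}.$$

**Remark 5.** The argument applies to any norm. If $\|z_i\|\le1$, rounding to the nearest sign shows that $\|\sum_i\xi_iz_i\|\le n$ with at least the probability (14). More generally, suppose that every subfamily of at most $n$ vectors has a signed sum of norm at most $\Delta$. The dyadic rounding of [15] then rounds any point with at most $n$ fractional coordinates with an error of at most $2\Delta$. Hence $\|\sum_i\xi_iz_i\|\le2\Delta$ with at least the probability (14).

## 6 Concluding Remarks

The bound (12) has the right order in the worst case, but it need not be tight for a particular yield matrix. For example, it does not benefit from pixels whose harvests are much smaller than $A_j$. It remains to determine, up to $O(n)$ and for each instance, the least value of $D(\nu\|\mu_y)$ at the exact tolerance (2). The constant 22 has not been optimized, and in the transportation case (4) has a better constant than (13).

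Once $\theta$ is known, each map requires one linear program and one rounding. The proof of Lemma 1 identifies $\theta$ as the solution of a convex stochastic optimization problem, for which $v-y$ is an unbiased stochastic gradient. We have not estimated the effort needed to solve this problem to a given accuracy.
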